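# The Sample Complexity of Identifying Shared Features in Multiple Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple sparse regression, some features are shared by many tasks and others are used by few. The guarantee of Jalali and Sanghavi tells the two kinds apart from order $s\log(rp)$ samples per task, for $r$ tasks, $p$ features and sparsity $s$. We determine how far any method can lower this number.

Suppose that a non-shared feature is used by at most a fraction $\phi_0$ of the tasks, and a shared feature by at least a fraction $\phi_1$. Let $V$, typically of order $s$, bound the response variance in units of $\beta_{\min}^2$. For Gaussian designs with $r\gg\log p$ and $\log r\ll\sqrt V$, we prove a sharp transition at
$$n=\frac{V}{\log(r/\log p)}\,\log^2\frac{\sqrt{\phi_1}+\sqrt{\phi_0}}{\sqrt{\phi_1}-\sqrt{\phi_0}}$$
samples per task. Below it every estimator fails, even without noise. Above it a linear-time algorithm succeeds. For all $n\ll V$, the number of tasks needed is exponential in $\min\{V/n,\sqrt V\}$. If the coefficients have bounded dynamic range, it is polynomial in $V/n$, and we find the exact exponent.

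## 1 Introduction

We study the limits of joint inference in **multiple sparse linear regression**. There are $r$ tasks, and task $j$ supplies $n$ measurements
$$y^{(j)}=X^{(j)}\beta^{*(j)}+z^{(j)},\qquad j=1,\dots,r. \tag{1}$$
Unless stated otherwise, $X^{(j)}\in\mathbb R^{n\times p}$ has $\mathcal N(0,1)$ entries and $z^{(j)}$ has $\mathcal N(0,\sigma^2)$ entries, all independent. We allow $\sigma=0$. The vectors $\beta^{*(j)}$ are the columns of a $p\times r$ matrix $\beta^*$ with at most $s$ non-zero rows.

Jalali and Sanghavi [1] divide the support of $\beta^*$ into the **shared rows** $\Omega_b^*$, which have more than $d$ non-zero entries, and the remaining **singletons**. Their Theorem 1 and Corollary 1 state that a greedy algorithm recovers both sets when $n\gtrsim s\log(rp)$, under a minimum-magnitude condition. With that many samples each task can be solved alone. The guarantee therefore leaves open their motivating question of how much joint inference saves.

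Whether a given entry is zero affects the data of only one task. The same is true of a label that depends on whether a row has $d$ or $d+1$ non-zeros. Evidence accumulates across tasks when the two kinds of rows are separated by a margin, and this is the case we study. For example, suppose each feature is used by at most 20% or by at least 80% of the tasks. How many samples does it take to tell which?

If every active feature is used by all tasks, order $(s/n)^2\log p$ tasks suffice even when $n\ll s$ [6, 7]. One might expect a similar polynomial saving here. We show that non-shared features reduce the saving to a logarithm.

**Our Contribution:** We prove lower bounds for recovering $\Omega_b^*$ that apply to all estimators, and we give an algorithm that matches them.

- Theorem 1 finds the transition in $n$, including its constant.
- Theorem 2 shows that the required number of tasks grows exponentially in $s/n$. The exponent stops growing at $n\approx\sqrt s$, and $e^{O(\sqrt s)}$ tasks suffice with a single sample each.
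- Theorem 3 shows that bounding the dynamic range gives an explicit sequence of polynomial rates $(s/n)^2,(s/n)^4,(s/n)^6,\dots$

All three theorems include the noiseless case.

### 1.1 Related Work

**Joint support recovery:** Sharp thresholds are known for group regularizers [2, 3] and for the dirty model [4]. They concern particular convex programs and have $n>s$. Kolar, Lafferty and Wasserman [5] study the union of the supports in the normal means model.

**Fewer samples than the sparsity:** The closest regression results are those of Ramesh, Murthy and Tyagi [6, 7], who show that order $(s/n)^2\log p$ tasks are necessary and sufficient to recover a common support. In [8] they treat tasks drawn from several supports. Their common-support estimator measures the energy of each row. Energy cannot distinguish a few large entries from many small ones, which is the difficulty in our problem. As in their lower bound, we use random coefficients to hide information.

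**Counting non-zero means:** Jin [9] and Cai and Jin [10] use Fourier methods to estimate the fraction of non-zero means in Gaussian noise. Carpentier and Verzelen [11] determine the minimax separation for testing sparsity up to constant factors; see also [12]. Treating the other features as noise, these rates suggest the order $s/\log r$ in Theorem 1. We prove this order for regression, find its constant, and show where the analogy breaks down. To our knowledge, the constant is new for normal means as well (Corollary 1).

**Tools:** Lower bounds by moment matching go back to [13]. Our pairing of Chebyshev polynomials with a minimum-magnitude condition follows Wu and Yang's work on support size [14]. The function $\cos(\tau\sqrt{b^2-1})$ is van der Maas's limit of Chebyshev polynomials [15], and we represent it using Kac's telegraph process [16].

## 2 Our Algorithm

We scale the problem so that $\beta_{\min}=1$. Fix fractions $0<\phi_0<\phi_1<1$ and define
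$$T=\log\frac{\sqrt{\phi_1}+\sqrt{\phi_0}}{\sqrt{\phi_1}-\sqrt{\phi_0}},\quad\text{so that}\quad \cosh T=\frac{\phi_1+\phi_0}{\phi_1-\phi_0},\qquad \tanh^2\frac T2=\frac{\phi_0}{\phi_1}. \tag{2}$$
For a slack $0<\varepsilon<\min\{T,1\}/2$, put
$$\tau=T+2\varepsilon,\qquad \lambda=\frac1{\cosh(T+\varepsilon)},\qquad \gamma=\frac{(\phi_1-\phi_0)-\lambda(\phi_1+\phi_0)}6>0 .$$

The algorithm gives each entry $(m,j)$ a **score** $g$ and averages the scores along each row. The score uses only $y=y^{(j)}$ and the $m$th column $x$ of $X^{(j)}$. Write $b=\beta_m^{*(j)}$. One score is far too noisy to reveal whether $b=0$, so we ask only that its mean do so. A score is **valid with moment $M$** if $\mathbb Eg^2\le M$ and
$$\mathbb Eg=1\ \text{ if }b=0,\qquad \mathbb Eg\le\lambda\ \text{ if }|b|\ge1,\qquad -\lambda\le\mathbb Eg\le1\ \text{ always}. \tag{3}$$

**Cosine score:** Draw an even integer $q\ge0$ with probability $\tau^q/(q!\cosh\tau)$. Cut $[0,\tau]$ at $q$ independent uniform points, and let $\xi$ be the alternating sum of the lengths of the pieces. Do this independently for each task, and set
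$$g=e^{\omega^2\|y\|_2^2/2}\cos\big(\omega\langle x,y\rangle\big),\qquad \omega=\frac{\xi}{(1-\varepsilon)n}.$$

**Polynomial score:** Suppose all entries have magnitude at most $A$, where $A>1$. Let
$$h(A)=\log\frac{A+1}{A-1},\qquad\text{which satisfies}\qquad \frac2A\le h(A)\le\frac2{A-1}. \tag{4}$$
With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, define
$$P_k(b)=\mathcal T_k\Big(\frac{A^2+1-2b^2}{A^2-1}\Big),\qquad\text{so that}\quad P_k(0)=\cosh(kh(A)).$$
Take $k=\lceil(T+\varepsilon)/h(A)\rceil$ and write $P_k(b)/P_k(0)=\sum_{q=0}^{2k}p_qb^q$. The score is
$$g=\sum_{q=0}^{2k}p_qU_q,\qquad U_q=\frac{\mathbb E_\zeta\big(\langle x,y\rangle+i\zeta\|y\|_2\big)^q}{n(n+1)\cdots(n+q-1)},$$
where $\zeta\sim\mathcal N(0,1)$ and $U_0=1$. Each $U_q$ is a real polynomial in the data.

> **Algorithm 1: Shared Feature Selection**
>
> **Input:** data $\{y^{(j)},X^{(j)}\}$, fractions $\phi_0,\phi_1$, slack $\varepsilon$, and a choice of score.
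>
> 1. Compute the score of every entry $(m,j)$.
> 2. Clip each score to $[-B,B]$, where $B=\gamma r/(10\log p)$.
> 3. Let $\bar g_m$ be the average of the clipped scores in row $m$.
>
> **Output:** $\widehat\Omega_b=\{m:\ \bar g_m<1-\phi_0-\lambda\phi_0-3\gamma\}$.

With the cosine score, the algorithm takes $O(npr)$ operations. It does not need to know the sparsity, the noise level or the norms of the tasks.

## 3 Performance Guarantees and Lower Bounds

**Two kinds of rows:** A row is *non-shared* if it has at most $\phi_0r$ non-zero entries, each of magnitude at least 1. It is *shared* if at least $\phi_1r$ of its entries have magnitude at least 1. This is the minimum-element assumption of [1] with a margin added. We write $\Omega_b^*$ for the set of shared rows.

**Signal classes:** Let $\mathcal B$ consist of the matrices with at most $s$ non-zero rows, in which every row is of one of these two kinds and
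$$\|\beta^{*(j)}\|_2^2+\sigma^2\le V\qquad\text{for all }j.$$
Let $\mathcal B(A)\subset\mathcal B$ consist of those whose entries have magnitude at most $A$. The *success probability* of an estimator on a class is the infimum of $\mathbb P(\widehat\Omega_b=\Omega_b^*)$ over the class. In the lower bounds, the estimator may know all parameters of the class.

**Scaling:** For a fixed constant $L$, we assume
$$\sigma^2\le V/2,\qquad V\le Ls,\qquad 2\le s\le p\le V^L .$$
Positive constants $c,C$ may change from line to line. They depend only on $\phi_0,\phi_1,L$ and the slack parameters, unless stated otherwise.

**Theorem 1 (Sharp Transition).** *Let $V\to\infty$, with $r/\log p\to\infty$ and $\log r=o(\sqrt V)$. Define the control parameter*
$$\Theta=\frac{n\log(r/\log p)}{V}.$$

*(a) **Recovery:** If $\liminf\Theta>T^2$, Algorithm 1 with the cosine score and a small enough fixed $\varepsilon$ has success probability tending to 1 on $\mathcal B$.*

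*(b) **Lower Bound:** If $\limsup\Theta<T^2$, every estimator has success probability tending to 0 on $\mathcal B$.*

**Theorem 2 (Number of Tasks).** *There are $c,C$ such that the following holds for $1\le n\le cV$, with $\Lambda=\min\{V/n,\sqrt V\}$.*

*(a) **Recovery:** If $r\ge e^{C\Lambda}\log p$, Algorithm 1 with one of the two scores has success probability at least $1-1/p$ on $\mathcal B$.*

*(b) **Lower Bound:** If $C\log p\le r\le e^{c\Lambda}\log p$, every estimator has success probability at most $1/2$ on $\mathcal B$.*

**Theorem 3 (Bounded Dynamic Range).** *Fix $A>1$ such that $T/h(A)$ is not an integer, and let $k=\lceil T/h(A)\rceil$. There are $c,C$, depending also on $A$, such that the following holds for $1\le n\le cV$.*

*(a) **Recovery:** If $r\ge C(V/n)^{2k}\log p$, Algorithm 1 with the polynomial score and a small enough $\varepsilon$ has success probability at least $1-1/p$ on $\mathcal B(A)$.*

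*(b) **Lower Bound:** If $C\log p\le r\le c(V/n)^{2k}\log p$, every estimator has success probability at most $1/2$ on $\mathcal B(A)$.*

**Remark 1.** Let $V\asymp s$ and let $r$ be a fixed positive power of $p$. For recovering $\Omega_b^*$ with a margin, the sample size $s\log(rp)$ of [1] can then be reduced by a factor of order $\log^2p$, and no further.

**Remark 2.** At $\widehat\beta=0$, the row reward of [1] is a weighted sum of the squares $\langle x,y\rangle^2$, so it measures row energy. This corresponds to $k=1$ in Theorem 3, which occurs exactly when $A^2\phi_0<\phi_1$. For $A^2\phi_0>\phi_1$, no method attains the quadratic rate.

**Remark 3.** We use the formulation of [1] but none of its proofs. Its labelling step needs some balance within rows. With orthogonal designs, no noise and weight $w=3/2$, the row $(4,2,1)$ enters as three singletons. Counting the non-zeros in each row of the final estimate corrects this.

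The same constant governs deterministic designs with Gaussian noise.

**Corollary 1.** *Let $\sigma>0$, and let the designs be deterministic with columns of squared norm at most $n$. Drop all conditions involving $V$. Suppose $s\to\infty$, $p\le s^L$ and $r/\log p\to\infty$, and put $\Theta'=n\log(r/\log p)/\sigma^2$.*

*(C1) If $\limsup\Theta'<T^2$, every estimator has success probability tending to 0, whatever the designs.*

*(C2) If $\liminf\Theta'>T^2$ and $X^{(j)\top}X^{(j)}=nI$ for all $j$, Algorithm 1 with a suitable score has success probability tending to 1.*

**Proof of Theorems 1–3.** We use two lemmas, proved in Appendices A and B.

**Lemma 1.**

*(i) If the score is valid with moment $M$ and $r\ge10\gamma^{-2}M\log p$, Algorithm 1 succeeds with probability at least $1-1/p$.*

*(ii) Let $\bar\omega=\tau/((1-\varepsilon)n)$. If $n\ge C$ and $2\bar\omega^2V<1$, the cosine score is valid on $\mathcal B$ with $M=(1-2\bar\omega^2V)^{-n/2}$.*

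*(iii) The polynomial score is valid on $\mathcal B(A)$ with $M=\big[C\big(1+\frac{kV}{A^2(n+k)}\big)\big]^{2k}$.*

**Lemma 2.** *Fix $0<\delta\le\delta_0:=\min\{1/(2L),(1-\phi_1)^2/16\}$. Let $A>1$ and $k=\lceil(T-\varepsilon)/h(A)\rceil$. Suppose $n\le cV$ and $N:=\lfloor\delta V/A^2\rfloor\ge2$.*

*(i) Let $u>0$ satisfy $\varrho:=\frac{(1+A\sinh u)^2}{(1-4\delta)V}<\frac12$. Every estimator has success probability on $\mathcal B$ at most*
$$\frac{\log2}{\log N}+\frac r{\log p}\cdot\frac{CA^2e^{-4ku}}{(1-e^{-u})^2(1-2\varrho)^{n/2}}+pe^{-cr}+2re^{-cV}. \tag{5}$$

*(ii) With $c,C$ depending also on $A$, every estimator has success probability on $\mathcal B(A)$ at most*
$$\frac{\log2+Cr(n/V)^{2k}}{\log N}+pe^{-cr}.$$

Write $\ell=\log(r/\log p)$ and $T'=T-\varepsilon$. By (4), the integer $k$ in Lemma 2 satisfies
$$4k\ge2T'(A-1). \tag{6}$$

*Theorem 1(a).* Eventually $n\ge T^2V/\ell$, so $n/\sqrt V\to\infty$. Lemma 1(ii) gives
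$$\log M=(1+o(1))\frac{\tau^2}{(1-\varepsilon)^2}\cdot\frac Vn=(1+o(1))\frac{\tau^2}{(1-\varepsilon)^2\,\Theta}\,\ell .$$
For small $\varepsilon$, the coefficient of $\ell$ stays below a constant less than 1. Hence $r/(M\log p)\to\infty$, and Lemma 1(i) applies.

*Theorem 1(b).* Choose $\theta$ with $\limsup\Theta<\theta<T^2$. An estimator can discard samples, so we may increase $n$ to $\lceil\theta V/\ell\rceil$. Then $V/n\to\infty$ and $V/n=o(\sqrt V)$.

Fix small $\varepsilon,\delta,u$, and apply Lemma 2(i) with $A=T'V/(un)$. We have $A\to\infty$, $N\to\infty$ and $\varrho\to0$. All terms of (5) except the second tend to zero. By (6), the logarithm of the second is at most
$$\frac Vn\left[\theta-2T'^2+\frac{T'^2\sinh^2u}{(1-4\delta)u^2}+o(1)\right]. \tag{7}$$
As $\varepsilon,\delta,u\to0$, the constant in the bracket tends to $\theta-T^2<0$. So for small enough fixed values, (7) tends to $-\infty$.

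*Theorem 2(a).* Fix $\varepsilon$. If $n\ge C\sqrt V$ with $C$ large, Lemma 1(ii) gives $M\le e^{2\bar\omega^2Vn}=e^{O(V/n)}$. Otherwise use Lemma 1(iii) with $A=\sqrt V$, for which $\mathcal B(A)=\mathcal B$. By (4), $k=O(\sqrt V)$, so $M\le e^{O(\sqrt V)}$. In both cases $M\le e^{O(\Lambda)}$, and Lemma 1(i) applies.

*Theorem 2(b).* Fix $\varepsilon$ and take $\delta=\delta_0$, $u=1$ and $A=a\Lambda$. Choose the constant $a>0$ so that $10a^2\le1/4$, $20a\le T/2$ and $\delta/a^2\ge2^8$. Then $N\ge2^8$, so the first term of (5) is at most $1/8$.

Since $n\le cV$ implies $\Lambda\ge c^{-1/2}$, a small $c$ in the theorem makes $A$ and $V$ as large as we wish. We have $\varrho\le10A^2/V\le1/4$, so
$$(1-2\varrho)^{-n/2}\le e^{2\varrho n}\le e^{20aA}\le e^{TA/2}.$$
Also $4k\ge T(A-1)$ by (6). If $c\le Ta/4$, the second term of (5) is therefore $O(A^2e^{-TA/4})$. The third is small because $r\ge C\log p$, and the fourth because $\log r=O(\sqrt V)$. Each is at most $1/8$ for suitable $c,C$.

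*Theorem 3.* Choose $\varepsilon$ so that $\lceil(T\pm\varepsilon)/h(A)\rceil=k$. Part (a) follows from Lemma 1(i) and (iii). Part (b) follows from Lemma 2(ii), since $N$ is large and $\log N\ge c\log p$. ∎

## 4 An Example

Take $\phi_0=0.2$ and $\phi_1=0.8$. Then $T=\log3$, and the transition of Theorem 1 is at $\Theta=\log^23\approx1.207$. Theorems 2 and 3 give the following requirements.

| Largest magnitude allowed | Tasks needed, divided by $\log p$ |
|---|---|
| $1<A<2$ | order $(V/n)^2$ |
| $2<A<2+\sqrt3$ | order $(V/n)^4$ |
| $2+\sqrt3<A<5.52$ | order $(V/n)^6$ |
| no bound | exponential in $\min\{V/n,\sqrt V\}$ |

In general, the exponent jumps at the points $A=\coth(T/(2k))$. We have not determined the behavior at these points, the constant in the exponent when $n=O(\sqrt V)$, or the transition when $\phi_0,\phi_1\to0$.

## Appendix A. Auxiliary Lemmas for the Algorithm

Let $F(b)=\cos(\tau\sqrt{b^2-1})/\cosh\tau$, where the numerator means $\cosh(\tau\sqrt{1-b^2})$ for $|b|<1$. Thus $F(0)=1$, $0<F\le1$ on $[-1,1]$, and $|F(b)|\le1/\cosh\tau<\lambda$ for $|b|\ge1$.

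**Lemma 3 (Fourier Representation).** *We have $|\xi|\le\tau$, and $\mathbb E\cos(\xi b)=F(b)$ for all real $b$.*

*Proof.* The first claim is immediate. Let $D=\mathrm{diag}(ib,-ib)$, and let $S$ be the $2\times2$ matrix that swaps coordinates. The matrix $D+S$ has trace zero and square $(1-b^2)I$. Hence $\frac12\operatorname{tr}e^{\tau(D+S)}=F(b)\cosh\tau$.

Iterating the variation of constants formula gives
$$e^{\tau(D+S)}=\sum_{q\ge0}\int_{0<t_1<\dots<t_q<\tau}e^{t_1D}Se^{(t_2-t_1)D}S\cdots Se^{(\tau-t_q)D}\,dt .$$
Since $Se^{tD}=e^{-tD}S$, the integrand is $e^{\xi D}S^q$, where $\xi$ is the alternating sum of the lengths. Half its trace is $\cos(\xi b)$ for even $q$ and zero for odd $q$. The domain of integration has volume $\tau^q/q!$. Dividing by $\cosh\tau$ proves the claim. ∎

The next identity removes the effect of all other features and of the noise, although their total variance is unknown.

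**Lemma 4 (Exact Deconvolution).** *Let $\Gamma$ have the Gamma distribution with shape $n$ and scale 1. For real $\omega$ with $\omega^2V<1$,*
$$\mathbb E\exp\Big(i\omega\langle x,y\rangle+\tfrac12\omega^2\|y\|_2^2\Big)=(1-i\omega b)^{-n}=\mathbb Ee^{i\omega b\Gamma}.$$

*Proof.* By independence of the samples, it suffices to take $n=1$. Let $v\le V$ be the variance of $y$. If $v=0$, then $b=0$ and the claim is trivial. Otherwise, given $y$, we have $x\sim\mathcal N(by/v,\,1-b^2/v)$. Integrating over $x$ and then over $y$, the left side equals
$$\mathbb E\exp\Big((2i\omega b+\omega^2b^2)\frac{y^2}{2v}\Big)=(1-2i\omega b-\omega^2b^2)^{-1/2}=(1-i\omega b)^{-1}.$$
The integrals converge absolutely because $\omega^2v<1$. The second equality in the lemma is the characteristic function of $\Gamma$. ∎

**Proof of Lemma 1.** (i) By (3), the expected average of the unclipped scores is at least $1-\phi_0-\lambda\phi_0$ in a non-shared row. In a shared row it is at most $1-\phi_1+\lambda\phi_1$. These values differ by $6\gamma$, and the algorithm thresholds at their midpoint.

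The assumption on $r$ says that $M\le\gamma B$. Clipping therefore changes each mean by at most $M/B\le\gamma$. The clipped scores in a row are independent, have variance at most $\gamma B$, and lie within $2B$ of their means. Bernstein's inequality gives
$$\mathbb P\big(|\bar g_m-\mathbb E\bar g_m|>\gamma\big)\le2\exp\Big(-\frac{r\gamma^2}{2(\gamma B+2\gamma B/3)}\Big)=2p^{-3}.$$
A union bound over the rows proves (i).

(ii) Let $G=\Gamma/((1-\varepsilon)n)$, independent of $\xi$. Lemmas 4 and 3 give
$$\mathbb Eg=\mathbb E\cos(\xi bG)=\mathbb EF(bG).$$
This equals 1 at $b=0$ and always lies in $[-\lambda,1]$. Chebyshev's inequality gives $\mathbb P(G<1)\le1/(\varepsilon^2n)$. So for $|b|\ge1$ and $n\ge C$,
$$\mathbb Eg\le\frac1{\cosh\tau}+\frac1{\varepsilon^2n}\le\lambda .$$
Finally, $\mathbb Eg^2\le\mathbb Ee^{\bar\omega^2\|y\|_2^2}\le(1-2\bar\omega^2V)^{-n/2}$.

(iii) Put $Z=\langle x,y\rangle+i\zeta\|y\|_2$. The case $v=0$ is again trivial. Otherwise let $Q=\|y\|_2^2/v\sim\chi_n^2$. The conditional law of $x$ gives $\langle x,y\rangle=bQ+\sqrt{(v-b^2)Q}\,\zeta'$, where $\zeta'$ is standard normal and $Q,\zeta,\zeta'$ are independent. Thus
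$$|Z|\le AQ+\sqrt{VQ}\,(|\zeta|+|\zeta'|). \tag{8}$$
In particular $|Z|$ has a finite exponential moment. By Lemma 4, $\mathbb Ee^{i\omega Z}=(1-i\omega b)^{-n}$ for small $\omega$. Comparing Taylor coefficients gives $\mathbb EU_q=b^q$, so $\mathbb Eg=P_k(b)/P_k(0)$.

For $|b|\le1$ we have $1\le P_k(b)\le P_k(0)$, and for $1\le|b|\le A$ we have $|P_k(b)|\le1$. Since $P_k(0)\ge1/\lambda$, condition (3) holds.

For the second moment, use $\mathbb EQ^q\le(n+q)^q$ and $\mathbb E\zeta^{2q}\le q^q$ in (8). This gives
$$\|Z\|_{L^{2q}}\le2A(n+q)+2\sqrt{Vq(n+q)} .$$
Also $n(n+1)\cdots(n+q-1)\ge\max\{n,q/e\}^q\ge((n+q)/4)^q$. By Jensen's inequality,
$$\|U_q\|_{L^2}\le\Big(8A+8\sqrt{Vq/(n+q)}\Big)^q .$$
A polynomial of degree $2k$ bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^{2k}$ on the unit circle, by Bernstein's growth inequality. Cauchy's estimate then gives $|p_q|A^q\le3^{2k}$. Therefore
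$$\|g\|_{L^2}\le(2k+1)\,24^{2k}\left(1+\sqrt{\frac{2kV}{A^2(n+k)}}\right)^{2k}.$$
Squaring proves (iii). ∎

## Appendix B. Lemmas on the Lower Bound

Throughout, $A>1$ and $k=\lceil(T-\varepsilon)/h(A)\rceil$. We first construct distributions for the entries of a non-shared row and of a shared row.

**Lemma 5 (Two Priors).** *There is $\eta>0$, independent of $A$, and there are finitely supported probability measures $\pi_0,\pi_1$ on $\{0\}\cup\{1\le|b|\le A\}$, such that:*

1. *their moments agree up to order $2k-1$;*
2. *$\pi_0(b\ne0)\le\phi_0-\eta$ and $\pi_1(b\ne0)\ge\phi_1+\eta$;*
3. *$\pi_0$ gives mass at least $\eta/(3A)$ to each integer in $[-A,A]$, and $\pi_1\le\pi_0/\eta$.*

*Proof.* Choose points $1=a_0<\dots<a_{k-1}\le A$ with $P_{k-1}(a_l)=(-1)^l$. Lagrange interpolation in $b^2$ shows that every even polynomial $P$ of degree at most $2k-2$ satisfies
$$P(0)=\sum_l\alpha_lP(a_l),\qquad \alpha_l=\prod_{l'\ne l}\frac{a_{l'}^2}{a_{l'}^2-a_l^2}. \tag{9}$$
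The sign of $\alpha_l$ is $(-1)^l$. Taking $P=1$ and $P=P_{k-1}$ gives
$$\sum_l\alpha_l=1,\qquad\sum_l|\alpha_l|=K:=\cosh\big((k-1)h(A)\big).$$
Define
$$\nu_1=\sum_{l\text{ even}}\frac{|\alpha_l|}{K+1}(\delta_{a_l}+\delta_{-a_l}),\qquad \nu_0=\sum_{l\text{ odd}}\frac{|\alpha_l|}{K+1}(\delta_{a_l}+\delta_{-a_l}).$$
By (9) and symmetry, these measures have equal moments of orders $1,\dots,2k-1$. The mass of $\nu_1$ is 1. By (2), the mass of $\nu_0$ is
$$\frac{K-1}{K+1}\le\tanh^2\frac{T-\varepsilon}2<\frac{\phi_0}{\phi_1}.$$

Choose $\eta>0$ with $\phi_1+2\eta\le1$ and $\phi_1\tanh^2\frac{T-\varepsilon}2+3\eta\le\phi_0$. Let $\mu$ be the uniform distribution on the integers in $[-A,A]$, of which there are at most $3A$. Obtain $\pi_0$ and $\pi_1$ from
$$\phi_1\nu_0+\eta(\nu_1+\mu)\qquad\text{and}\qquad\phi_1\nu_1+\eta(\nu_1+\mu)$$
by placing the remaining mass at zero. Properties 1 and 2 and the first part of 3 follow directly. Away from zero, $\pi_1\le\nu_1+\mu\le\pi_0/\eta$. At zero, $\pi_1(\{0\})\le\pi_0(\{0\})$. ∎

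The next two lemmas bound the divergence $\chi^2(f_1\|f_0)=\int(f_1-f_0)^2/f_0$ after the priors are smoothed.

**Lemma 6 (Gaussian Smoothing).** *Let $f_0,f_1$ be the densities of $\pi_0,\pi_1$ convolved with $\mathcal N(0,1/J)$. For every $u>0$,*
$$\chi^2(f_1\|f_0)\le\frac{48A}{\eta(1-e^{-u})^2}\exp\Big(J(1+A\sinh u)^2-4ku\Big).$$

*Proof.* Write $\|f\|^2=\int|f|^2/f_0$. For complex $z$, put $\varphi_z(t)=\sqrt{J/(2\pi)}\,e^{-J(t-z)^2/2}$. A Gaussian integral gives $\int|\varphi_z|^2/\varphi_a=e^{J|z-a|^2}$ for real $a$.

Let $z=A\cos(\psi+iu)$ with $\psi$ real. Since $\cosh u-1\le\sinh u$, we have $|z-A\cos\psi|\le A\sinh u$. Hence some integer $a\in[-A,A]$ has $|z-a|\le1+A\sinh u$. Lemma 5 gives $f_0\ge\eta\varphi_a/(3A)$, so
$$\|\varphi_z\|^2\le M_0^2:=\frac{3A}\eta\,e^{J(1+A\sinh u)^2}.$$

For each $t$, the function $\psi\mapsto\varphi_{A\cos\psi}(t)$ is entire, even and periodic. Its Fourier series gives
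$$\varphi_b=c_0+2\sum_{q\ge1}c_q\,\mathcal T_q(b/A)\qquad(|b|\le A),$$
where, after shifting the contour,
$$c_q(t)=\frac{e^{-qu}}{2\pi}\int_0^{2\pi}\varphi_{A\cos(\psi+iu)}(t)\,e^{iq\psi}\,d\psi .$$
Minkowski's inequality gives $\|c_q\|\le M_0e^{-qu}$. Now integrate the series against $\pi_1-\pi_0$. The terms with $q<2k$ vanish, and $|\mathcal T_q(b/A)|\le1$. Thus
$$\|f_1-f_0\|\le4M_0\sum_{q\ge2k}e^{-qu}=\frac{4M_0e^{-2ku}}{1-e^{-u}}.\qquad∎$$

Gaussian coefficients are not allowed in $\mathcal B(A)$, so Theorem 3 needs a bounded substitute.

**Lemma 7 (Bounded Smoothing).** *Let $t\in(-1,1)^N$ have density $\Psi(t)\propto\prod_l(1-t_l^2)^{4k}$, and let $w\in\mathbb R^N$. Let $f_0,f_1$ be the densities of $t+bw$, where $b$ is independent of $t$ and has law $\pi_0,\pi_1$ respectively. Then*
$$\chi^2(f_1\|f_0)\le C\|w\|_2^{4k},$$
*where $C$ may depend on $A$ but not on $N$.*

*Proof.* Assume $w\ne0$. We have
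$$\chi^2(f_1\|f_0)=\mathbb E\Delta^2,\qquad\Delta=\frac{f_1(t+bw)}{f_0(t+bw)}-1,\quad b\sim\pi_0 .$$
For fixed $t$, define
$$S=\sum_l\frac{2w_lt_l}{1-t_l^2},\qquad H=\Big(\sum_l\frac{w_l^2}{(1-|t_l|)^2}\Big)^{1/2},\qquad R=\frac1{16k(|S|+H)},$$
and the polynomial
$$G(z)=\prod_l\Big[\Big(1-\frac{zw_l}{1-t_l}\Big)\Big(1+\frac{zw_l}{1+t_l}\Big)\Big]^{4k}.$$
Recall that $|\log(1+a)-a|\le|a|^2$ for $|a|\le1/2$. For complex $|z|\le R$, this gives
$$|\log G(z)|\le4k\big(|z||S|+2|z|^2H^2\big)\le\tfrac14 .$$
So $|G-1|\le1/2$ on this disc, and for $q\ge1$ the $q$th Taylor coefficient of $G$ has magnitude at most $R^{-q}/2$. For real $|z|\le R$, the point $t+zw$ stays in the cube, and $G(z)=\Psi(t+zw)/\Psi(t)$.

Suppose $R\ge4A$. Then
$$\frac{f_0(t+bw)}{\Psi(t)}=\int G(b-b')\,d\pi_0(b')\ge\frac12 .$$
Since the moments agree up to order $2k-1$,
$$\frac{|(f_1-f_0)(t+bw)|}{\Psi(t)}\le\sum_{q\ge2k}\Big(\frac{2A}R\Big)^q\le2\Big(\frac{2A}R\Big)^{2k}.$$
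If instead $R<4A$, use $|\Delta|\le1/\eta$, which follows from $\pi_1\le\pi_0/\eta$. In both cases $|\Delta|\le C(|S|+H)^{2k}$.

The terms of $S$ are independent and symmetric, and the $l$th has magnitude at most $|w_l|/(1-|t_l|)$. Khintchine's inequality gives $\mathbb ES^{4k}\le C\,\mathbb EH^{4k}$. Minkowski's inequality gives
$$\mathbb EH^{4k}\le\|w\|_2^{4k}\;\mathbb E(1-|t_1|)^{-4k}.$$
The last expectation is finite by the choice of $\Psi$. ∎

**Proof of Lemma 2.** We first give a reduction common to both parts.

Call rows $1,\dots,N$ *test rows*. Under hypothesis $H_0$, their entries are independent with law $\pi_0$. Under $H_m$, row $m$ has law $\pi_1$ instead. We add *masking rows*, whose entries are independent and have the same law under every hypothesis. All other rows are zero.

Choose $m$ uniformly from $\{1,\dots,N\}$ and draw $\beta^*$ from $H_m$. Call the draw *bad* if it lies outside the signal class, or if row $m$ is not the only shared test row. Unless the draw is bad, recovering $\Omega_b^*$ identifies $m$.

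Given the designs, let $K_{mj}$ be the Kullback–Leibler divergence of the law of $y^{(j)}$ under $H_m$ from its law under $H_0$. The tasks are independent under each hypothesis. So the conditional mutual information between $m$ and the responses is at most $N^{-1}\sum_{m,j}K_{mj}$. For any event $\mathcal G$ determined by the designs, Fano's inequality bounds the success probability by
$$\mathbb P(\text{bad})+\mathbb P(\mathcal G^c)+\frac{\log2+r\max_{m,j}\mathbb E[K_{mj}\mathbf 1_{\mathcal G}]}{\log N}. \tag{10}$$
The other test rows add to $y^{(j)}$ an independent vector with the same law under $H_m$ and $H_0$. By data processing, we may remove it when bounding $K_{mj}$.

*(i)* Use $D=\lfloor\delta V\rfloor$ masking rows with $\mathcal N(0,v)$ entries, where $Dv=(1-2\delta)V-\sigma^2$. There are at most $N+D\le2\delta V\le s$ non-zero rows.

Since $v\ge1/(4\delta)$, a masking entry has magnitude less than 1 with probability at most $2\sqrt\delta\le(1-\phi_1)/2$. By Hoeffding's inequality and Lemma 5, all masking rows are shared and all test rows are of their intended kind, except with probability $pe^{-cr}$.

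By the chi-squared tail bound, the masking part of every column has squared norm at most $(1+\delta)Dv$, except with probability $re^{-\delta^2D/8}$. In that case
$$\|\beta^{*(j)}\|_2^2+\sigma^2\le NA^2+(1+\delta)Dv+\sigma^2\le V .$$
Thus $\mathbb P(\text{bad})\le pe^{-cr}+re^{-cV}$.

Let $W_j$ be the $n\times D$ matrix of masking columns in task $j$. For $a>0$, its least singular value is at least $\sqrt D-\sqrt n-a$ with probability at least $1-e^{-a^2/2}$ [17, Theorem II.13]. We may assume $n\le\delta^2D/4$. Let $\mathcal G$ be the event that all these singular values are at least $(1-\delta)\sqrt D$. Then $\mathbb P(\mathcal G^c)\le re^{-cV}$.

Given the designs, the masking rows and the noise together contribute a centered Gaussian vector to $y^{(j)}$. On $\mathcal G$, its covariance satisfies
$$\Sigma_j=vW_jW_j^\top+\sigma^2I\succeq(1-4\delta)V\,I .$$
Let $x$ be the $m$th column of $X^{(j)}$, and put
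$$J=x^\top\Sigma_j^{-1}x\le\frac{\|x\|_2^2}{(1-4\delta)V}.$$
In the model $y\sim\mathcal N(bx,\Sigma_j)$, the statistic $x^\top\Sigma_j^{-1}y/J\sim\mathcal N(b,1/J)$ is sufficient for $b$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so Lemma 6 gives
$$\mathbb E[K_{mj}\mathbf 1_{\mathcal G}]\le\frac{CAe^{-4ku}}{(1-e^{-u})^2}\,\mathbb Ee^{\varrho\|x\|_2^2}=\frac{CAe^{-4ku}}{(1-e^{-u})^2(1-2\varrho)^{n/2}} .$$
Finally, $V\le2NA^2/\delta$, so $\log p\le L\log V\le CA\log N$. Substituting in (10) proves (5).

*(ii)* Use $N$ masking rows. In each task, let their entries be $\frac{A+1}2+\frac{A-1}2t_l$, with $t\sim\Psi$ as in Lemma 7. These entries lie in $[1,A]$, so the masking rows are shared. There are at most $2N\le s$ non-zero rows, and every column has squared norm at most $2NA^2\le V/2$. Hoeffding's inequality for the test rows gives $\mathbb P(\text{bad})\le pe^{-cr}$.

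Since $c$ may depend on $A$, we may assume that $n\le N/2$ and that $N$ is large compared with $k$. With $W_j$ the $n\times N$ matrix of masking columns, put
$$w=\frac2{A-1}\,W_j^\top(W_jW_j^\top)^{-1}x .$$
Then $bx+\frac{A-1}2W_jt=\frac{A-1}2W_j(t+bw)$. The response therefore depends on $(b,t)$ only through $t+bw$. Data processing and Lemma 7 give $K_{mj}\le C\|w\|_2^{4k}$.

Now $\|w\|_2^2$ is a constant multiple of $x^\top(W_jW_j^\top)^{-1}x$. This quantity is distributed as the ratio of independent $\chi_n^2$ and $\chi^2_{N-n+1}$ variables [18, Theorem 3.2.12]. Its moment of order $2k$ is
$$\prod_{l=1}^{2k}\frac{n+2l-2}{N-n+1-2l}\le C\Big(\frac nV\Big)^{2k}.$$
Applying (10) with $\mathcal G$ the whole space proves (ii). ∎

## Appendix C. Proof of Corollary 1

Write $\ell=\log(r/\log p)$ and $T'=T-\varepsilon$ as before.

*(C1)* Choose $\theta$ with $\limsup\Theta'<\theta<T^2$. Put $J=\theta/\ell$ and $A=T'/(uJ)$, where $u>0$ is a small constant. Apply (10) with $N=s$ test rows and no masking rows. The probability of a bad draw is at most $pe^{-cr}\to0$.

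Eventually every design column satisfies $\|x\|_2^2/\sigma^2\le J$. The bound in Lemma 6 increases with $J$, so by sufficiency it applies to every $K_{mj}$. Since $\log p\le L\log s$, inequality (6) gives
$$\frac{r\max_{m,j}K_{mj}}{\log s}\le\exp\left(\frac1J\Big[\theta-2T'^2+\frac{T'^2\sinh^2u}{u^2}+o(1)\Big]\right).$$
The bracket has a negative limit for small $\varepsilon$ and $u$, and $J\to0$. Hence (10) tends to zero.

*(C2)* Here $\langle x,y\rangle/n\sim\mathcal N(b,\sigma^2/n)$. Use the score
$$g=e^{\xi^2\sigma^2/(2n)}\cos\big(\xi\langle x,y\rangle/n\big).$$
By Lemma 3 its mean is $F(b)$, so it is valid with $M=e^{\tau^2\sigma^2/n}=e^{\tau^2\ell/\Theta'}$. For small $\varepsilon$ we have $r/(M\log p)\to\infty$. Lemma 1(i), whose proof uses only validity and independence across tasks, completes the proof. ∎
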